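# Which linear plants admit a lossless thruster layout?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless convexification solves optimal control problems in which at most $K$ of $M$ semi-continuous inputs may be active, provided that the input directions are suitably placed relative to the dynamics. This paper determines the plants for which such a placement of fixed directions exists and survives small mounting errors. The classical normality condition can be met only if the state matrix is cyclic. We show that the true class is strictly larger and characterize it by a rank test. For the additional plants, every layout fails when $M\le 2K$, while a lossless layout exists once $M/K$ exceeds a constant depending on the plant. Outside the class, almost every layout fails. For a layout that can push in all directions, any failure extends to an open set of initial states. Clohessy–Wiltshire rendezvous has no lossless layout. A spinning spacecraft with position and pointing control has one, although none of its layouts is normal.

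## 1 Introduction

We ask when the thrusters of a linear plant $\dot x=Ax+Bu$ can be pointed so that a mixed-integer optimal control problem is solved by its convex relaxation. The answer turns on eigenvalues of the following kind.

**Definition 1.** An eigenvalue $\mu\in\mathbb C$ of $A$ is a *repeated mode* if $\dim\ker(A-\mu I)\ge2$. The matrix $A$ is *cyclic* if it has no repeated mode.

Repeated modes are common in vehicle models, because symmetry creates them.

Lossless convexification began with a lower bound on the norm of a single input [2, 3]. Malyuta, Szmuk and Açıkmeşe [1] extended it to $M$ inputs that can be switched off, at most $K$ of which may be on together. Running costs and overlapping input sets were added in [4], and time discretization is studied in [5, 6]. In [1] the inputs are ranked by a gain, and Conditions 2 and 3 of that paper control ties in the ranking. Case (a) of each condition excludes persistent ties. Case (b) tolerates ties that do not affect which inputs are active. The conditions are checked for a given layout, which leaves open whether a plant has any layout that works.

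For fixed thrust directions, the test given in [1] for case (a) is the general position, or normality, condition of linear time-optimal control [7, 8]. Normality also underlies later results on disconnected and discrete input sets [9, 10], and [9] proposes perturbing the problem when it fails. Normality requires the plant to be controllable from a single input direction. It therefore fails for every layout as soon as $A$ has a repeated mode.

The contribution of this paper is a necessary and sufficient condition on $(A,B)$ for a robustly lossless layout to exist. To our knowledge, existence was previously known only for cyclic $A$. For some non-cyclic plants, every pair of inputs has persistent ties, yet all these ties can be kept away from the boundary of the active set. This needs $K<M/2$, so the cap on active inputs is what makes losslessness possible. The construction adapts the idea of Thurston's jiggling lemma [11, 12] to Voronoi diagrams on the sphere. We also bound the number of thrusters from below, using a connection form due to Kontsevich [13, 14].

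Section 2 sets up the problem and Section 3 states the results. Section 4 reduces losslessness to a property of the primer vector, and Section 5 contains the main proofs. Examples follow in Section 6. Sections 7 and 8 give open questions and conclusions.

*Notation:* $\mathrm i$ is the imaginary unit, transposition does not conjugate, and $\|\cdot\|$ is the Euclidean norm. The unit sphere in $\mathbb R^m$ is $\mathbb S^{m-1}$. Intervals have positive length. "Almost every" refers to Lebesgue measure or to surface measure on products of spheres.

## 2 Problem Statement

A *layout* is a list $(n_1,\dots,n_M)\in(\mathbb S^{m-1})^M$ of thrust directions. It is *spanning* if its conical hull is $\mathbb R^m$. We take the problem of [1] with ray-shaped pointing sets, as in the docking example of that paper.

**Problem $\mathcal O$.**
$$
\begin{aligned}
&\min_{u_i,\gamma_i,t_f}\ \varphi(t_f,x(t_f))\quad\text{s.t.}\\
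&\dot x=Ax+B\textstyle\sum_{i=1}^Mu_i+w,\qquad x(0)=x_0,\qquad\psi(t_f,x(t_f))=0,\\
&\gamma_i\rho_1\le\|u_i\|\le\gamma_i\rho_2,\qquad u_i\in\operatorname{cone}\{n_i\},\\
&\gamma_i\in\{0,1\},\qquad\textstyle\sum_{i=1}^M\gamma_i\le K.
\end{aligned}
$$

Here $x(t)\in\mathbb R^n$, the vector $w$ is constant, $0<\rho_1<\rho_2$, and $K\in\{1,\dots,M\}$.

Write $u_i=\rho_2a_in_i$. After its slack variables are eliminated, the relaxation of [1] takes the following form.

**Problem $\mathcal R$.** Minimize the same cost, under the same dynamics and boundary conditions, subject to
$$
a(t)\in\Delta\triangleq\{a\in[0,1]^M:\textstyle\sum_ia_i\le K\}.
$$

**Assumption 1.** The pair $(A,B)$ is controllable and $m\ge2$.

**Assumption 2.** The functions $\varphi,\psi$ are $C^1$. At each optimal endpoint of Problem $\mathcal R$, the gradients of $\varphi$ and of the components of $\psi$ are linearly independent.

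These play the roles of Conditions 1 and 4 of [1] and are in force throughout.

## 3 Lossless Layouts

This section states the classification, Theorem 1, and two complements to it.

**Definition 2.** A layout is *lossless* for $(A,B,K)$ if, for all $x_0,w,\varphi,\psi$ satisfying Assumption 2, every optimal input of Problem $\mathcal R$ is feasible for Problem $\mathcal O$ at almost every time. Otherwise it is *lossy*. It is *robustly lossless* if all layouts in some neighborhood of it are lossless.

The two problems have the same optimal cost in any case, by the bang-bang principle [8]. Definition 2 asks that whichever optimizer a convex solver returns can be used.

We call the vectors $n_i$ and $n_i-n_j$, $i<j$, the *edge directions* of the layout. The layout is *normal* if $(A,Be)$ is controllable for every edge direction $e$.

**Condition 1.** For every repeated mode $\mu$ and almost every $e\in\mathbb R^m$, there is a real polynomial $p$ such that
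$$
p(A)Be\in\operatorname{range}B\qquad\text{and}\qquad p(\mu)\notin\mathbb R.\tag{1}
$$

In words, a typical input direction must generate, through the dynamics, another input direction that excites the mode with a different phase.

**Theorem 1.** *A robustly lossless layout exists for some $M$ and $K$ if and only if Condition 1 holds. More precisely:*

*(a) If $A$ is cyclic, then for all $K\le M$ almost every layout is normal and robustly lossless.*

*(b) If $A$ is not cyclic and Condition 1 holds, there is a constant $c=c(A,B)$ such that a spanning, robustly lossless layout exists whenever $M\ge cK$. No layout is normal, and every layout is lossy when $M\le2K$.*

*(c) If Condition 1 fails, then for all $K\le M$ almost every layout is lossy.*

Part (a) is classical and is included for completeness. The next result shows that a lossy layout cannot be repaired by perturbing the initial state.

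**Theorem 2.** *Let the layout be spanning and lossy, and consider minimum-time transfer to the origin with $w=0$. For every $\varepsilon>0$ there is a non-empty open set of initial states for which some optimal input of Problem $\mathcal R$ is infeasible for Problem $\mathcal O$ during at least a fraction $1-\varepsilon$ of the flight.*

The third result shows that the constant $c$ cannot be taken linear in the dimension.

**Theorem 3.** *Let $\mathbb R^n=\mathbb C^g$ with $g\ge2$, let $A$ be multiplication by $\mathrm i$, and let $B=I$ and $K=1$. Every lossless layout satisfies*
$$
M^{2g-1}\ge(2g-2)!\,(g-1)!.
$$
*In particular, $M\ge0.44\,g^{3/2}$ for large $g$.*

This plant consists of $g$ identical oscillators and satisfies Condition 1 with $p(s)=s$. If the frequencies are made distinct, however slightly, Theorem 1(a) gives a spanning lossless layout with only $2g+1$ thrusters.

### 3.1 Discussion of Condition 1 and Special Cases

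Let $R(e)=[\,Be\ \ ABe\ \cdots\ A^{n-1}Be\,]$. By the Cayley–Hamilton theorem we may take $\deg p<n$ in (1). Hence (1) is solvable exactly when
$$
\operatorname{rank}\begin{bmatrix}R(e)&B\\ \operatorname{Im}(1,\mu,\dots,\mu^{n-1})&0\end{bmatrix}>\operatorname{rank}\begin{bmatrix}R(e)&B\end{bmatrix}.\tag{2}
$$
Both ranks take their maximal values outside a cone of measure zero. For each $\mu$, therefore, (2) holds for almost every $e$ or fails for almost every $e$. One random $e$ decides Condition 1 with probability one.

In an important special case, failure has no exceptional layouts. Define
$$
\mathcal E_\mu=B^{\mathsf T}\ker(A^{\mathsf T}-\mu I)\subseteq\mathbb C^m,\qquad\mathcal Y_\mu=\operatorname{Re}\mathcal E_\mu\subseteq\mathbb R^m.
$$
By the Hautus test, $\dim\mathcal E_\mu$ is the geometric multiplicity of $\mu$. Since $\mathcal E_\mu\subseteq\mathcal Y_\mu+\mathrm i\mathcal Y_\mu$, a repeated mode has $\dim\mathcal Y_\mu\ge2$.

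**Proposition 1.** *If $\mathcal E_\mu$ contains a non-zero real vector for some repeated mode $\mu$, then every layout is lossy, for every $K$.*

The hypothesis holds if $\mu$ is real, which covers the familiar non-uniqueness for multi-axis integrators. It also holds if $\dim\mathcal E_\mu>m/2$, because $\mathcal E_\mu$ then meets its conjugate non-trivially. Thus, **for $m\le3$, a lossless layout exists if and only if $A$ is cyclic.** With enough input channels, on the other hand, case (b) is typical.

**Proposition 2.** *Suppose that $A$ has repeated modes, none of them real, and that its minimal polynomial has degree $d$. For almost every $B\in\mathbb R^{n\times m}$, Condition 1 holds if and only if $m\ge n-d+2$.*

**Proof.** Solvability of (1) is unchanged under $(B,e)\mapsto(BT,T^{-1}e)$ for invertible $T$. By Fubini's theorem we may therefore take $Be$ to be the first column $b$ of $B$. For almost every $b$, the map $p\mapsto p(A)b$ is a bijection from the polynomials of degree less than $d$ onto $\mathcal K=\operatorname{range}R(e)$. Split the other $m-1$ columns into components in $\mathcal K$ and $\mathcal K^\perp$.

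If $m-1\le n-d$, the components in $\mathcal K^\perp$ are almost always independent. Then $\mathcal K\cap\operatorname{range}B=\mathbb Rb$, so $p$ must be constant and (1) is unsolvable.

Otherwise these components satisfy a non-trivial linear relation. The same combination of the components in $\mathcal K$ is a vector $p(A)b\in\operatorname{range}B$. For almost every choice of those components, $p$ avoids the finitely many hyperplanes $\operatorname{Im}p(\mu)=0$. ∎

## 4 Maximum Principle and Singular Intervals

This section collects the optimality conditions needed later. As in [1], the adjoint system and the primer vector are
$$
\dot\lambda=-A^{\mathsf T}\lambda,\qquad y=B^{\mathsf T}\lambda.\tag{3}
$$
If $\lambda\ne0$, then $y$ has only isolated zeros, by Assumption 1 and analyticity.

We use the signed gains $\Gamma_i(y)=n_i^{\mathsf T}y$ and write $\Gamma_{(1)}\ge\dots\ge\Gamma_{(M)}$ for their sorted values. Let $\mathcal F(y)$ be the face of $\Delta$ on which $\sum_ia_i\Gamma_i(y)$ is maximal. It has positive dimension exactly in the following two cases:

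- **(T1)** some gain is zero and fewer than $K$ gains are positive;
- **(T2)** $K<M$ and $\Gamma_{(K)}=\Gamma_{(K+1)}>0$.

**Theorem 4 (Maximum Principle [7, 15]).** *Let $(a,t_f)$ with $t_f>0$ be optimal for Problem $\mathcal R$, and let Assumption 2 hold. Then (3) has a non-zero solution such that $a(t)\in\mathcal F(y(t))$ for almost every $t\in[0,t_f]$.*

Assumption 2 is what ensures $\lambda\neq0$. If $\lambda$ vanished, so would the Hamiltonian, and transversality would give a non-trivial linear relation among the terminal gradients.

We use three elementary facts.

1. The vertices of $\Delta$ are the 0–1 vectors with at most $K$ ones, and all are feasible for Problem $\mathcal O$. A face of positive dimension has a coordinate taking both values 0 and 1. Its relative interior therefore contains a point with $0<a_i<\rho_1/\rho_2$, which is infeasible.
2. Along an edge of $\Delta$, either one coordinate varies or two vary with constant sum. So $\sum_ia_in_i$ moves along an edge direction.
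3. Given a cone of measure zero in $\mathbb R^m$, almost every layout has no edge direction in it. Indeed, each edge direction of a uniformly random layout is almost surely non-zero and has a rotation-invariant law.

A *singular interval* is a compact interval on which, for some non-zero solution of (3), $\mathcal F(y(t))$ is one fixed face of positive dimension. The "if" part of the next lemma is essentially the argument of [1].

**Lemma 1.** *A layout is lossless if and only if it has no singular interval.*

**Proof.** The gains and their differences are analytic in $t$. So $\mathcal F(y(t))$ is piecewise constant, with finitely many pieces in bounded time. Without singular intervals, Theorem 4 places every optimal $a(t)$ at a vertex for almost every $t$.

Conversely, shift a singular interval to $[0,T]$ and take $\varphi=-\lambda(T)^{\mathsf T}x$ and $\psi=t_f-T$. Assumption 2 holds. Up to a constant, the cost is $-\rho_2\int_0^T\sum_ia_i\Gamma_i(y)\,dt$. Every input with values in the face is thus optimal, and by Fact 1 some of these inputs are infeasible. ∎

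Persistent ties are governed by the subspaces
$$
\mathcal S(e)=\{u\in\mathbb R^m:Bu\in\operatorname{range}R(e)\}.
$$

**Lemma 2.** *System (3) has a solution with $y(t_0)=y_0$ and $e^{\mathsf T}y\equiv0$ if and only if $y_0\perp\mathcal S(e)$.*

**Proof.** We have $e^{\mathsf T}y\equiv0$ exactly when $\lambda(t_0)\perp\operatorname{range}R(e)$. The image of $(\operatorname{range}R(e))^\perp$ under $B^{\mathsf T}$ has orthogonal complement $\mathcal S(e)$. ∎

## 5 Proofs of the Main Results

We prove Theorem 1(b) in three steps. First, Condition 1 yields a polynomial certificate that a tie cannot persist. Second, we build a layout for $K=1$ whose relevant ties all carry this certificate. Third, we replace each direction by a cluster. The remaining statements follow afterwards.

### 5.1 Construction of Lossless Layouts

**Lemma 3.** *Suppose that $A$ is not cyclic and Condition 1 holds. There are a polynomial $\Phi(y,e)$ and an open cone $\mathcal D\subseteq\mathbb R^m$ of full measure such that:*

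*(i) the zero set of $\Phi$ is invariant under non-zero scalings of $y$ and of $e$;*

*(ii) if $e\in\mathcal D$ and $\Phi(y,e)\ne0$, then $y\not\perp\mathcal S(e)$;*

*(iii) for every $y\ne0$, there is $e\perp y$ with $\Phi(y,e)\ne0$.*

**Proof.** Choose real state coordinates with $A=\operatorname{diag}(A_1,A_2)$, where the eigenvalues of $A_1$ are the repeated modes and those of $A_2$ are the remaining ones. Split $B$ and $R(e)$ into row blocks $B_1,B_2$ and $R_1(e),R_2(e)$.

Let $\mathcal D$ be the set of $e$ for which $(A_2,B_2e)$ is controllable, with $\mathcal D=\mathbb R^m$ if the second block is absent. Since $A_2$ is cyclic, the Hautus test shows that $\mathcal D$ is the complement of finitely many proper subspaces. Put
$$
H(e)=\begin{bmatrix}R_1(e)&B_1\end{bmatrix},\qquad
\hat H(y,e)=\begin{bmatrix}R_1(e)&B_1\\0&y^{\mathsf T}\end{bmatrix}.
$$
Let $r=\max_e\operatorname{rank}H(e)$, and let $\Phi$ be the sum of the squared minors of $\hat H$ of order $r+1$. Then $\Phi(y,e)\ne0$ exactly when both of the following hold:

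- $\operatorname{rank}H(e)=r$;
- some $u$ satisfies $B_1u\in\operatorname{range}R_1(e)$ and $y^{\mathsf T}u\ne0$.

This gives (i).

The spectra of $A_1$ and $A_2$ are disjoint. By the Chinese remainder theorem, $\operatorname{range}R(e)=\operatorname{range}R_1(e)\oplus\operatorname{range}R_2(e)$. For $e\in\mathcal D$ the second summand is the whole second block. The vector $u$ above then lies in $\mathcal S(e)$, which proves (ii).

For (iii), choose $e_0$ such that $\operatorname{rank}H(e_0)=r$, $y^{\mathsf T}e_0\ne0$, and (1) is solvable for each repeated mode. Almost every vector qualifies. Consider the real vector space
$$
\mathcal L=\{(p,u):\deg p<n,\ p(A)Be_0=Bu\},
$$
which contains $(1,e_0)$. For each repeated mode, the map $(p,u)\mapsto p(\mu)$ takes the value 1 and a non-real value. Its kernel therefore has codimension two in $\mathcal L$. The subspace $y^{\mathsf T}u=0$ has codimension one, so these finitely many kernels do not cover it. Hence there is $(p,e)\in\mathcal L$ with $y^{\mathsf T}e=0$ and $p(\mu)\ne0$ at every repeated mode.

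The matrix $p(A_1)$ is invertible, and its inverse is a polynomial in $A_1$. Since $B_1e=p(A_1)B_1e_0$, we obtain $\operatorname{range}R_1(e)=\operatorname{range}R_1(e_0)$. Thus $\operatorname{rank}H(e)=r$, and $u=e_0$ shows that $\Phi(y,e)\ne0$. ∎

Property (iii) holds at every $y$, with no exceptional set. This allows a compactness argument on the sphere. The next proof follows Thurston's method [11] of perturbing the points of a fine mesh one at a time.

**Lemma 4.** *Let $\Phi$ be a polynomial satisfying (i) and (iii). There are unit vectors $\nu_1,\dots,\nu_N$ and non-zero vectors $\tau_k\perp\nu_k$ whose Voronoi cells*
$$
\mathcal V_k=\{y\in\mathbb S^{m-1}:\nu_k^{\mathsf T}y=\max_l\nu_l^{\mathsf T}y\}
$$
*satisfy*
$$
\begin{aligned}
&\nu_k^{\mathsf T}y>0\ \text{ and }\ \Phi(y,\tau_k)\ne0&&\text{for }y\in\mathcal V_k,\\
&\Phi(y,\nu_k-\nu_l)\ne0&&\text{for }y\in\mathcal V_k\cap\mathcal V_l,\ k\ne l.
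\end{aligned}\tag{4}
$$

**Proof.** Let $L=7^m$. For a unit vector $y$ and $b_1,\dots,b_L\in y^\perp$ of norm at most 4, consider
$$
\max_{v\perp y,\ \|v\|\le1/4}\ \min_{l}\ |\Phi(y,v-b_l)|.\tag{5}
$$
By (iii), $\prod_l\Phi(y,v-b_l)$ is a non-zero polynomial in $v\in y^\perp$, so (5) is positive. It is lower semicontinuous in $(y,b)$, since a maximizer can be projected onto a nearby hyperplane. By compactness, (5) is bounded below by some $\eta>0$.

Let $\Lambda>0$ be a Lipschitz constant for $\Phi$ in each argument on $\{\|y\|\le1,\ \|e\|\le5\}$. Fix $0<\delta<\min\{1,\eta/(8\Lambda)\}$. Take a maximal set $x_1,\dots,x_N\in\mathbb S^{m-1}$ with pairwise distances at least $\delta$. Every unit vector is within $\delta$ of this set. By comparing volumes, at most $L$ of the points lie within $3\delta$ of any one of them.

We choose successively
$$
\nu_k=\frac{x_k+\delta v_k}{\|x_k+\delta v_k\|},\qquad v_k\perp x_k,\quad\|v_k\|\le\tfrac14.
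$$
Any such choice satisfies $\|\nu_k-x_k\|\le\delta/4$ and $\|\nu_k-x_k-\delta v_k\|\le\delta^2/32$.

For each $l<k$ with $\|x_l-x_k\|\le3\delta$, let $b_l$ be the projection of $(\nu_l-x_k)/\delta$ onto $x_k^\perp$. Then $\|b_l\|\le13/4$. The discarded component has length $\|\nu_l-x_k\|^2/(2\delta)\le169\delta/32$. Pad the list of the $b_l$ with zeros, and let $v_k$ attain (5) at $y=x_k$. For these $l$,
$$
|\Phi(x_k,v_k-b_l)|\ge\eta,\qquad
\Big\|\frac{\nu_k-\nu_l}{\delta}-(v_k-b_l)\Big\|\le6\delta.\tag{6}
$$

Now let $y\in\mathcal V_k$. Then $\|y-\nu_k\|\le5\delta/4$, so $\nu_k^{\mathsf T}y>0$ and $\|y-x_k\|\le3\delta/2$. If also $y\in\mathcal V_l$ with $l<k$, then $\|x_l-x_k\|\le3\delta$, and (6) gives
$$
|\Phi(y,(\nu_k-\nu_l)/\delta)|\ge\eta-8\Lambda\delta>0.
$$
Together with (i), this proves the second line of (4).

Finally, apply (5) at $\nu_k$ with all $b_l=0$. By continuity there is a non-zero $\tau_k\perp\nu_k$ of norm at most $1/4$ with $|\Phi(\nu_k,\tau_k)|\ge\eta/2$. On $\mathcal V_k$ we get $|\Phi(y,\tau_k)|\ge\eta/2-2\Lambda\delta>0$. ∎

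**Proof of Theorem 1(b).** Take $\Phi,\mathcal D$ from Lemma 3 and $\nu_k,\tau_k$ from Lemma 4, and scale each $\tau_k$ to unit length. Set $c=N$ and let $M\ge NK$. Call a layout *good* if every unit vector $y$ satisfies
$$
\Gamma_{(K)}(y)>0,\qquad
\Phi(y,n_i-n_j)\ne0\ \text{ whenever } i\ne j\text{ and }\Gamma_i(y)=\Gamma_j(y)=\Gamma_{(K)}(y).\tag{7}
$$
The pairs of a layout and a unit vector that violate (7) form a closed set. Since the sphere is compact, the good layouts form an open set.

To see that this set is non-empty, split the $M$ inputs into $N$ clusters of size at least $K$. Give the $s$-th member of cluster $k$ the direction
$$
\cos(s\epsilon)\,\nu_k+\sin(s\epsilon)\,\tau_k.
$$
As $\epsilon\to0$, $\Gamma_{(K)}(y)$ tends to $\max_k\nu_k^{\mathsf T}y>0$ uniformly on the sphere. So the first part of (7) holds for small $\epsilon$.

Suppose that the second part fails along a sequence $\epsilon\downarrow0$. Pass to a subsequence on which $i,j$ are fixed, lying in clusters $k,l$, and $y\to y_0$. Then $y_0\in\mathcal V_k\cap\mathcal V_l$.

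- If $k\ne l$, then $n_i-n_j\to\nu_k-\nu_l$, so $\Phi(y_0,\nu_k-\nu_l)=0$.
- If $k=l$, then $(n_i-n_j)/\epsilon$ tends to a non-zero multiple of $\tau_k$, so $\Phi(y_0,\tau_k)=0$.

Both cases contradict (4). Good layouts therefore exist.

By Fact 3, the good layouts with all $n_i-n_j\in\mathcal D$ ($i\ne j$) still form a non-empty open set. They are spanning, because every non-zero $y$ has a positive gain.

Suppose that one of them has a singular interval. On a subinterval we have $y\ne0$, so (7) excludes (T1). Shrinking further, a fixed pair satisfies $\Gamma_i=\Gamma_j=\Gamma_{(K)}$ throughout. By analyticity $(n_i-n_j)^{\mathsf T}y\equiv0$, and Lemma 2 gives $y(t)\perp\mathcal S(n_i-n_j)$. This contradicts (7) and Lemma 3(ii). By Lemma 1, all these layouts are lossless.

It remains to prove the negative claims. Because $A$ has a repeated mode, no pair $(A,Be)$ is controllable, so no layout is normal. In particular, (3) has a non-zero solution with $\Gamma_1\equiv0$. Take an interval on which all gains and their differences have constant signs. After replacing $\lambda$ by $-\lambda$ if necessary, at most $(M-1)/2$ gains are positive there. If $M\le2K$, then (T1) holds and the interval is singular. ∎

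### 5.2 The Remaining Cases

**Proof of Theorem 1(a).** If $A$ is cyclic, the Hautus test shows that $(A,Be)$ is controllable for all $e$ outside finitely many proper subspaces. By Fact 3, the normal layouts form an open set of full measure. By Fact 2, a singular interval would give $e^{\mathsf T}y\equiv0$ for an edge direction $e$. Normality would then force $\lambda=0$. ∎

**Proof of Theorem 1(c).** By the discussion of (2), there are a repeated mode $\mu$ and a null cone $\mathcal Z$ such that (1) is unsolvable for all $e\notin\mathcal Z$. Take such an $e$ and any $u\in\mathcal S(e)$. Then $Bu=p(A)Be$ for some $p$, and $p(\mu)$ is real.

Multiplying by left eigenvectors gives $v^{\mathsf T}u=p(\mu)\,v^{\mathsf T}e$ for all $v\in\mathcal E_\mu$. Taking real parts, we conclude that
$$
\mathcal Y_\mu\cap e^\perp\subseteq\mathcal S(e)^\perp\qquad\text{for }e\notin\mathcal Z.\tag{8}
$$

Fix a plane $\mathcal P\subseteq\mathcal Y_\mu$. For almost every layout, no edge direction lies in $\mathcal Z$, and the projections of the edge directions onto $\mathcal P$ are non-zero and pairwise non-parallel. For the last claim, note that the relevant determinants are analytic on the connected manifold of layouts. They do not vanish identically: placing the $n_i$ in $\mathcal P$ at generic angles $\theta_i$ gives edge directions at the angles $\theta_i$ and $(\theta_i+\theta_j+\pi)/2$, which are distinct modulo $\pi$.

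For such a layout, project $\{\sum_ia_in_i:a\in\Delta\}$ onto $\mathcal P$. The image is a polygon or a segment. A non-zero outer normal $y_0\in\mathcal P$ to one of its sides makes $\mathcal F(y_0)$ positive-dimensional.

Only one edge direction $e$ can be orthogonal to $y_0$, so $\mathcal F(y_0)$ is a single edge. By (8) and Lemma 2, there is a primer vector with $y(0)=y_0$ and $e^{\mathsf T}y\equiv0$. The two ends of the edge remain tied, and the other vertices remain strictly worse for small $t$. This is a singular interval. ∎

Condition 1 is vacuous for cyclic $A$, and a null set has empty interior. Parts (a)–(c) therefore give the first sentence of Theorem 1.

**Proof of Proposition 1.** For each $v\in\mathcal E_\mu$, the function $y(t)=\operatorname{Re}(\exp(-\mu t)v)$ is a primer vector with values in $\mathcal Y_\mu$. Let $f\in\mathcal E_\mu$ be real and non-zero. Let $\mathcal Q$ be the projection of $\{\sum_ia_in_i:a\in\Delta\}$ onto $\mathcal Y_\mu$, a polytope containing 0.

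If $f\perp\mathcal Q$, then $v=f$ makes all gains vanish identically, and Lemma 1 applies.

Otherwise $\mathcal Q$ has an edge, possibly $\mathcal Q$ itself, parallel to a vector $e$ with $e^{\mathsf T}f\ne0$. Since $\dim\mathcal Y_\mu\ge2$, some non-zero $y_0=\operatorname{Re}v$ with $v\in\mathcal E_\mu$ exposes exactly this edge. The number $e^{\mathsf T}v$ is purely imaginary, so
$$
v'=v-\frac{e^{\mathsf T}v}{e^{\mathsf T}f}\,f\in\mathcal E_\mu
$$
satisfies $\operatorname{Re}v'=y_0$ and $e^{\mathsf T}v'=0$. Its primer vector stays orthogonal to $e$ and exposes the same edge for small $t$. The preimage of this edge is a face of $\Delta$ of positive dimension, so there is a singular interval. ∎

### 5.3 Failure on an Open Set

**Proof of Theorem 2.** By Lemma 1 there is a singular interval, which we shift to $[0,2T]$. Let $\lambda$ be its adjoint and $\mathcal F$ its face. Write
$$
G=\rho_2B[\,n_1\ \cdots\ n_M\,],\qquad h(t)=\max_{a\in\Delta}\lambda(t)^{\mathsf T}Ga.
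$$
The layout is spanning, so $h>0$ almost everywhere. Let the columns of $E$ be a basis for the span of $\mathcal F-\mathcal F$, and let $\mathcal C$ be the controllable subspace of $(A,GE)$. Since $\lambda^{\mathsf T}GE\equiv0$, we have $\lambda(0)\perp\mathcal C$.

Let $\bar T(x)$ be the least time in which $x$ can be steered into $\mathcal C$. This is the minimum-time function of the quotient system on $\mathbb R^n/\mathcal C$. That system is controllable, and its set of net inputs is a neighborhood of zero. Hence $\bar T$ is finite on an open set and continuous there, and it is attained by inputs with values at vertices of $\Delta$ [8, 16].

Any input steering $x$ into $\mathcal C$ at time $s$ satisfies
$$
-\lambda(0)^{\mathsf T}x=\int_0^s\lambda^{\mathsf T}Ga\,dt\le\int_0^sh\,dt.\tag{9}
$$
By Fact 1, choose $a^*$ in the relative interior of $\mathcal F$ with a coordinate in $(0,\rho_1/\rho_2)$. Put $x^*=-\int_0^T\exp(-At)Ga^*\,dt$. Then $a^*$ steers $x^*$ to 0 at time $T$, and $-\lambda(0)^{\mathsf T}x^*=\int_0^Th\,dt$. By (9), $\bar T(x^*)=T$.

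Let $x_k\to x^*$. Then $T_k=\bar T(x_k)\to T$. Choose vertex-valued inputs $a^k$ attaining $T_k$. By (9),
$$
\int_0^{T_k}(h-\lambda^{\mathsf T}Ga^k)\,dt\to0.
$$
On $[0,2T]$, vertices outside $\mathcal F$ make the integrand at least a fixed positive constant. So the sets $\mathcal J_k=\{t\le T_k:a^k(t)\in\mathcal F\}$ satisfy $|[0,T_k]\setminus\mathcal J_k|\to0$.

Replace $a^k$ by $a^*$ on $\mathcal J_k$, and call the result $\tilde a^k$. This moves the final state only within $\mathcal C$. Hence
$$
r_k=x_k+\int_0^{T_k}\exp(-At)G\tilde a^k\,dt
$$
lies in $\mathcal C$, and $r_k\to0$ by the definition of $x^*$.

Put $P(t)=\exp(-At)GE$. The Gramians $W_k=\int_{\mathcal J_k}PP^{\mathsf T}dt$, viewed as maps on $\mathcal C$, converge to the invertible map $\int_0^TPP^{\mathsf T}dt$. For large $k$, add the correction
$$
-EP(t)^{\mathsf T}W_k^{-1}r_k
$$
to $\tilde a^k$ on $\mathcal J_k$. If $\mathcal C=\{0\}$, no correction is needed. The correction cancels $r_k$ and tends to zero uniformly. So for large $k$ the corrected input lies in $\mathcal F$ on $\mathcal J_k$ and is still infeasible for Problem $\mathcal O$ there.

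This input steers $x_k$ to the origin at time $T_k$. It is optimal, because even reaching $\mathcal C$ takes time $T_k$. Finally, $|\mathcal J_k|/T_k\to1$. The sequence $x_k$ was arbitrary, so a neighborhood of $x^*$ has the claimed property. ∎

### 5.4 A Lower Bound on the Number of Thrusters

**Proof of Theorem 3.** Put $k=g-1$, $z_j(y)=\bar n_j^{\mathsf T}y$ and $q_j=|z_j|^2$. Primer vectors have the form $\exp(\mathrm it)y$, with gains $\operatorname{Re}(\exp(\mathrm it)z_j(y))$.

For every unit $y$, the numbers $z_j$ of maximal modulus are non-zero and pairwise distinct. Indeed, if all $z_j$ vanish, then (T1) persists. If two of maximal modulus coincide, rotate $y$ to make them positive. Then (T2) holds for all small $t$. Either case contradicts Lemma 1.

This is the only consequence of losslessness that we use, and by compactness it survives small changes of the layout. For fixed $y$, the layouts with $2k+2$ equal values $q_j$ form a semialgebraic set of codimension at least $2k+1$. Up to phase, $y$ ranges over $\mathbb{CP}^k$, of dimension $2k$. After a small change of the layout we may thus assume that at most $2k+1$ indices ever attain $\max_jq_j$.

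*Step 1: a partition of unity.* By compactness there is $\epsilon>0$ with the following property. For every unit $y$, the set
$$
\mathcal I(y)=\{j:q_j\ge\max_lq_l-\epsilon\}
$$
has at most $2k+1$ elements, and their $z_j$ are non-zero with distinct arguments.

Take a smooth $f$ with $f=0$ on $(-\infty,0]$, $f'>0$ on $(0,\infty)$, and $f(\epsilon)>1$. Define $s(y)$ by $\sum_jf(q_j-s)=1$ and put $\ell_j=f(q_j-s)$. These functions are smooth by the implicit function theorem, and they do not depend on the phase of $y$. Since $s>\max_lq_l-\epsilon$, every $\ell_j$ with $j\notin\mathcal I(y_0)$ vanishes near $y_0$.

*Step 2: a connection form.* Near $y_0$, choose smooth branches $\theta_j$ of $\arg z_j/(2\pi)$, for $j\in\mathcal I(y_0)$, lying in an interval of length less than 1. Following Kontsevich's construction [13, 14], set
$$
\alpha=d\Big(\sum_j\ell_j\theta_j\Big)-\frac12\sum_{\theta_i<\theta_j}(\ell_i\,d\ell_j-\ell_j\,d\ell_i).
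$$
Two choices of branches are related by repeatedly adding 1 to the smallest branch, say $\theta_i$, or by the inverse step. Since $\sum_j\ell_j=1$, such a step adds $d\ell_i$ both to the first term and to the subtracted term. Hence $\alpha$ is globally defined on the sphere.

The form $\alpha$ is invariant under phase rotation and has integral 1 on each orbit. It is therefore a connection form for the Hopf bundle. Its curvature represents a generator of $H^2(\mathbb{CP}^k;\mathbb Z)$, so
$$
d\alpha=-\sum_{\theta_i<\theta_j}d\ell_i\wedge d\ell_j,\qquad
\Big|\int_{\mathbb{CP}^k}(d\alpha)^k\Big|=1.\tag{10}
$$

*Step 3: counting.* We have $d\ell_j=0$ wherever $\ell_j=0$, and $\sum_jd\ell_j=0$. So $(d\alpha)^k$ vanishes unless exactly $2k+1$ of the $\ell_j$ are positive.

Fix such an index set, relabel it $0,\dots,2k$, and consider the region where exactly these $\ell_j$ are positive. The terms of $d\alpha$ containing the index with the smallest angle sum to zero. The remaining skew-symmetric coefficient matrix has Pfaffian $\pm1$. Using $\sum_jd\ell_j=0$ once more, we get
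$$
|(d\alpha)^k|=k!\,|d\ell_1\wedge\dots\wedge d\ell_{2k}|.
$$

The map $(\ell_1,\dots,\ell_{2k})$ takes values in a simplex of volume $1/(2k)!$. On this region, its value determines the differences $c_j=q_j-q_0$ and is a smooth function of them. Its regular preimages are thus non-degenerate solutions of
$$
|z_j|^2-|z_0|^2=c_j\|y\|^2,\qquad j=1,\dots,2k.
$$
In an affine chart of $\mathbb{CP}^k$, whose complement is null, these are $2k$ quadratic equations in $2k$ real unknowns. Bézout's theorem allows at most $4^k$ non-degenerate solutions. The area formula and (10) give
$$
1\le\binom M{2k+1}\frac{4^k\,k!}{(2k)!}.
$$
Using $\binom M{2k+1}\le M^{2k+1}/(2k+1)!$ and $4^k\le(2k+1)\binom{2k}k$, we obtain $M^{2k+1}\ge(2k)!\,k!$. Stirling's formula gives $M\ge(2\exp(-3/2)-o(1))\,g^{3/2}$, and $2\exp(-3/2)>0.44$. ∎

## 6 Examples

This section shows that all three cases of Theorem 1 occur in spacecraft docking, and then gives an explicit layout for case (b).

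### 6.1 Spacecraft Docking

Use a frame rotating at rate $\omega$ and let $D=d/dt+\mathrm i\omega$. With lateral position $z\in\mathbb C$ and axial position $\zeta\in\mathbb R$, the docking model of [1] is
$$
D^2z=u_z,\qquad\ddot\zeta=u_\zeta.\tag{11}
$$
For $\omega\ne0$, each of the eigenvalues $0,\pm\mathrm i\omega$ has one Jordan block, so $A$ is cyclic. For $\omega=0$, zero is a repeated mode and Proposition 1 applies. The rotation of the station is thus essential to the example in [1].

In the Clohessy–Wiltshire equations, the in-plane and out-of-plane oscillations share the orbital frequency. This is a repeated mode with $m=3$, so Proposition 1 applies again.

Now let $\omega\ne0$ and add to (11) the small tilt $\theta\in\mathbb C$ of the spin axis of an axisymmetric spacecraft:
$$
D(D-\mathrm i\kappa\omega)\theta=u_\theta.
$$
Here $\kappa\in(0,2)\setminus\{1\}$ is the ratio of axial to transverse inertia, and a separate loop holds the spin rate. Each $n_i\in\mathbb R^5$ lists a thruster's normalized force and lateral torque. The modes $\pm\mathrm i\omega$ are now repeated.

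The set $\{-\mathrm i\omega,\ \mathrm i(\kappa-1)\omega\}$ is disjoint from its conjugate. Hermite interpolation therefore gives a real polynomial $p$ that equals $\mathrm i$ on this set and 0 at the origin, with zero derivative at these points. Then
$$
p(A)B(u_z,u_\theta,u_\zeta)=B(\mathrm iu_z,\mathrm iu_\theta,0),
$$
so Condition 1 holds. If the thrusters must also control the spin angle, which is one more double integrator, then zero becomes a repeated mode.

| Plant | $(n,m)$ | Lossless layouts |
|---|---|---|
| Non-rotating frame | (6, 3) | none |
| Clohessy–Wiltshire, directions fixed in the orbital frame | (6, 3) | none |
| Rotating frame, position | (6, 3) | almost all |
| Rotating frame, position and tilt | (10, 5) | a non-empty open set if $M\ge cK$; none is normal |
| Rotating frame, position, tilt and spin angle | (12, 6) | none |

### 6.2 Two Identical Oscillators

Identify $\mathbb R^4$ with the quaternions. Take $K=1$, and take as layout the 120 elements of the binary icosahedral group, which are the vertices of the 600-cell [17]. Its facets are regular tetrahedra. Adjacent vertices satisfy
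$$
n_j=(\cos36^\circ+d\sin36^\circ)\,n_i,
$$
where $d$ is one of the 12 vertices of a regular icosahedron of imaginary unit quaternions. Let $q$ be one of these 12, so that $|q^{\mathsf T}d|\ge1/\sqrt5$ for every $d$. Put $Ax=qx$ and $B=I$. This is the plant of Theorem 3 with $g=2$.

The squared inradius of the 600-cell is $(1+3\cos36^\circ)/4>4/5$. Hence $\Gamma_{(1)}(y)>2/\sqrt5$ for every unit $y$, which excludes (T1).

Suppose that $n_i$ and $n_j$ tie for the largest gain at a unit vector $y$. They lie on a common facet, so they are adjacent. Right multiplication by a unit quaternion is an isometry commuting with $A$. We may therefore assume that the two directions are $\cos18^\circ\mp d\sin18^\circ$. Then $y\perp d$ and $(\operatorname{Re}y)^2>4/5$.

By Lemma 2, a persistent tie would also require $y\perp qd$. The unit vector $qd$ has $(\operatorname{Re}qd)^2=(q^{\mathsf T}d)^2\ge1/5$. Bessel's inequality for the quaternion 1 would then give
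$$
1\ge(\operatorname{Re}y)^2+(\operatorname{Re}qd)^2>1,
$$
which is impossible.

Thus $y^{\mathsf T}A(n_i-n_j)\ne0$ at every tie for the largest gain. By compactness this remains true for nearby layouts. The layout is robustly lossless, although general position fails on all 720 edges of the 600-cell.

## 7 Future Work

Three questions remain open. First, Theorem 1(c) allows a null set of lossless layouts, and we do not know whether any exist outside the setting of Proposition 1. Second, the constant $c$ comes from a compactness argument, and we have no upper bound close to Theorem 3. Third, the results concern fixed directions in continuous time. With wider pointing cones, ties become quadratic in the primer vector, and the classification may change.

## 8 Conclusion

A controllable linear plant has a robustly lossless layout of fixed thrusters exactly when it passes the rank test (2) at each repeated mode. This class is strictly larger than the one covered by normality. For its non-cyclic members, the number of thrusters needed is proportional to the number allowed to fire together. For all other plants, almost every spanning layout admits infeasible relaxed optimizers from an open set of initial states.
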